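# Leakage versus Mixing Time in Sparse Routing Networks under One-Try Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing model of Boreale, Pampaloni and Paolini, a message follows a random walk from a secret sender to a secret receiver. Corrupted nodes record at which steps of each run they hold it, and the attacker makes one guess after many runs. We ask how far a good choice of network can reduce the leakage. The *overhead* of a network is the least $\Lambda$ such that every coalition comprising a fraction $f$ of the nodes guesses a uniformly chosen sender–receiver pair with probability at most $\Lambda f^2$. We consider networks with at least $N$ nodes that mix in $\tau$ steps, whose positive forwarding probabilities are bounded below by a constant and whose loads are balanced within a constant factor. For $(\log N)^{1+\epsilon}\le\tau\le 2^{o(\sqrt{\log N})}$, we show that the least overhead is
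$$N^{(1+o(1))/\log(\tau/\log N)}.$$
The lower bound comes from an attack that uses polynomially many runs. The matching networks are explicit and withstand any number of runs. For undirected networks, if also $\tau\ge(\log N)^{2+\epsilon}$, the least overhead is $N^{\Theta(1/\log\tau)}$. This remains true when only the sender is secret and $f$ replaces $f^2$, although directed networks then achieve logarithmic overhead.

**Keywords:** anonymity, quantitative information leakage, hidden Markov models, mixing time, lower bounds.

## 1 Introduction

Boreale, Pampaloni and Paolini [3] showed that, under a uniform prior, the multiplicative leakage of a repeatedly executed system tends to its number $K$ of indistinguishability classes. They extended this result to hidden Markov models and applied it to random routing among local eavesdroppers, suggesting peer-to-peer overlays as a further application. Their method evaluates a given network against a given coalition. It leaves open how small the leakage can be made by designing the network.

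There is an obvious baseline. An attacker who controls a fraction $f$ of the nodes controls both ends of a random transaction with probability $f^2$. The designer can therefore hope for a guarantee $P_{succ}\le\Lambda f^2$, valid for all coalitions, with a small overhead $\Lambda$. Overlays are also expected to be sparse and to mix rapidly. Any two of these three goals are compatible. The complete graph mixes at once and has constant overhead. A binary tree is sparse and has polylogarithmic overhead. Bounded-degree expanders are sparse and mix in logarithmic time.

We show that the three goals are incompatible, and we determine the trade-off. Throughout, *sparse* means that positive forwarding probabilities are bounded below by a constant and that the stationary distribution is uniform within a constant factor. For $(\log N)^{1+\epsilon}\le\tau\le2^{o(\sqrt{\log N})}$, the best sparse network with at least $N$ nodes that mixes in $\tau$ steps leaks
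$$(1+o(1))\,\frac{\log N}{\log(\tau/\log N)}$$
bits of min-entropy beyond the baseline to its worst coalition. For instance, with mixing time $(\log N)^3$ the excess is $(\frac12+o(1))\log N/\log\log N$ bits, against $O(\log\log N)$ for the tree.

The lower bound rests on one observation. A walk that spreads over the network within $\tau$ steps must spread substantially during one of about $\log\tau$ doublings of time. At that time scale, the two ends of a path say much more about its midpoint together than either does alone. Pairs of eavesdroppers can then locate the receiver by noticing that messages disappear between them. The matching construction distributes the spreading evenly over the time scales.

*Related work.* The view of protocols as channels is due to Chatzikokolakis, Palamidessi and Panangaden [5], and min-entropy leakage to Smith [13]. The attack model and the role of $K$ come from [3], which is the closest earlier work. The benchmark $f^2$ is classical in onion routing [14]. Wright et al. [15] study the loss of anonymity when paths are rebuilt repeatedly.

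Danezis [6] proposed sparse expanders for mix networks, and Nagaraja [12] compared topologies through the convergence of random walks. De Bruijn graphs were advocated for anonymous routing by Borisov [4]. These works analyse particular families of networks.

Among bounds valid for all topologies, Bojja Venkatakrishnan, Fanti and Viswanath [2] show that a broadcast source can be detected with probability at least $f$. Guerraoui et al. [7] show that the differential privacy parameter of gossip against $k$ curious nodes is at least $\ln(k-1)$, and is infinite in the worst case once $k$ reaches the vertex connectivity. They also obtain a trade-off with dissemination time on dense expanders. Their attacker sees one run and does not know when it starts, so the models differ. We know of no earlier bound on guessing probability, valid for all sparse rapidly mixing networks, that exceeds the baseline by more than a polylogarithmic factor.

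Our networks belong to the butterfly, or lamplighter, family: each step resamples at most one bit of a register. The order of resampling resembles the multiscale identifications in Laakso's spaces [9]. The counting of senders by longest matches borrows the idea of the Aho–Corasick automaton [1].

*Structure of the paper.* Section 2 collects standard facts and Section 3 defines the model. Section 4 proves the lower bound and gives the matching construction. Section 5 discusses some familiar topologies. Section 6 treats undirected networks and sender anonymity, and Section 7 lists what remains open.

## 2 Notations and Preliminary Notions

Logarithms are to base 2, except for $\ln$. A *network* is an irreducible aperiodic stochastic matrix $P$ on a set $V$ of $N\ge2$ nodes. We write $(X_t)_{t\ge0}$ for its Markov chain and $\pi$ for its stationary distribution, and we put
$$h_t(x,y)\triangleq P^t(x,y)/\pi(y).$$
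Then
$$\sum_x\pi(x)h_t(x,y)=1,\qquad \sum_z\pi(z)h_t(y,z)=1. \tag{1}$$
The network is *reversible* if $h_1$, and hence every $h_t$, is symmetric.

For $\Delta\ge2$, the network is *$\Delta$-sparse* if every positive entry of $P$ is at least $1/\Delta$ and $1/(\Delta N)\le\pi(v)\le\Delta/N$ for all $v$. An *undirected* network forwards to a uniformly chosen neighbour in an undirected graph. It is reversible, and it is $\Delta$-sparse if all degrees are at most $\Delta$.

Let $\delta(t)$ be the largest total variation distance between a row of $P^t$ and $\pi$, and let $\bar\delta(t)$ be the largest such distance between two rows. The network *mixes in $\tau$ steps* if $\delta(\tau)\le1/4$. We use the following facts [10, Ch. 4]: $\delta$ is nonincreasing, $\delta\le\bar\delta\le2\delta$, and $\bar\delta(t+t')\le\bar\delta(t)\bar\delta(t')$. In particular, mixing in $\tau$ steps implies $\delta(j\tau)\le2^{-j}$.

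## 3 Routing Systems, Overhead, Indistinguishability

Fix a network and a nonempty *coalition* $C\subseteq V$. We formalize the routing example of [3, Sect. 6] as follows, allowing any forwarding matrix $P$.

The secret is a pair $(s,r)\in V^2$. The message starts at $s$, follows $(X_t)$ until its first visit to $r$, and stays there. The observation $O_t$, for $t\ge0$, is the node holding the message if that node is in $C$, and is $*$ otherwise. As in [3], the attacker counts steps from the beginning of each run. He sees $n$ independent traces of a given length, all with the same secret, and guesses once.

The prior is uniform, so the multiplicative leakage $L_\times$ is the optimal success probability times the number of secrets. Two secrets are *indistinguishable* if they induce the same distribution on traces of every length. Let $K(C)$ be the number of classes. By [3, Thm. 1, Cor. 2, Prop. 3], we always have $L_\times\le K(C)$, and $L_\times\to K(C)$ as first $n$ and then the trace length tend to infinity. No other prior gives leakage above $K(C)$.

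**Definition 1 (Overhead).** *The overhead of a network is $\Lambda\triangleq\max_{C\neq\emptyset}K(C)/|C|^2$.*

Thus $\Lambda$ is the least number such that $P_{succ}\le\Lambda\,(|C|/N)^2$ for all coalitions and any amount of observation.

The next two lemmas give upper and lower bounds on leakage, respectively. In the first, $s$ and $r$ serve as names, so that the data of different secrets can be compared.

**Lemma 1.** *The class of $(s,r)$ is determined by the sequences $(P^t(v,v'))_{t\ge0}$, for $v\in C\cup\{s,r\}$ and $v'\in C\cup\{r\}$.*

*Proof.* The terms with $t=0$ tell which names denote the same node. Put $A=C\cup\{r\}$. Let $\phi_t(v,a)$ be the probability that, starting from $v$, the first visit to $A$ at a positive time occurs at time $t$ and at node $a$. For $v'\in A$ and $t\ge1$,
$$P^t(v,v')=\phi_t(v,v')+\sum_{i=1}^{t-1}\sum_{a\in A}\phi_i(v,a)P^{t-i}(a,v').$$
This determines $\phi$ by induction on $t$. By the strong Markov property, it determines the joint law of the times and names of all visits to $A$. The trace is a function of these. ∎

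**Lemma 2.** *Let $\mathcal E$ be a finite nonempty family of events that can be read from a trace, and let $\eta>0$. For a secret $\sigma$, let $B(\sigma)$ be the set of secrets under which every event in $\mathcal E$ has probability within $\eta$ of its probability under $\sigma$. If $n\ge2\eta^{-2}\ln(4|\mathcal E|)$, then*
$$L_\times\ge\frac12\sum_\sigma\frac1{|B(\sigma)|}.$$

*Proof.* The attacker computes the empirical frequencies of the events. He guesses uniformly among the secrets whose probabilities are all within $\eta/2$ of them, or arbitrarily if there are none. By Hoeffding's inequality [8], the true secret $\sigma$ is a candidate with probability at least $1-2|\mathcal E|\exp(-n\eta^2/2)\ge1/2$. In that case all candidates belong to $B(\sigma)$. ∎

## 4 Bounds and Asymptotic Behaviour

*Main results.* The first theorem applies to sparse networks whether or not they are reversible.

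**Theorem 1.** *Consider a $\Delta$-sparse network on $N$ nodes that mixes in $\tau$ steps. Let $u$ be an integer with $1\le u<\tau$, and let $2\le\theta\le N\Delta^{-u-1}$. Put*
$$\ell=\lceil\log(\Delta N)\rceil,\qquad J=\lceil\log(\tau/u)\rceil,\qquad R=\Big(\frac{N}{\theta\,\Delta^{u+1}}\Big)^{1/J}.$$
*There is a coalition $C$ of some size $k\ge\theta$ such that, with $n\ge32(\Delta N)^6\ln(8N^2)$ traces of length $3\tau\ell$,*
$$K(C)\ \ge\ L_\times\ \ge\ \frac{k^2R}{2304\,\Delta^2\tau^2\ell^3}.$$

**Theorem 2.** *Let $q\ge1$ and $d\ge2$ be integers, and put $M=q2^d$. There is an explicit 2-sparse network with at least $2^{qd}$ nodes that mixes in $800M$ steps and has overhead at most $288M^62^q$.*

In the first theorem, $R$ is the factor by which the walk must spread in some doubling of time. In the second, $2^q$ plays the same role, and $d$ is the number of doublings.

*The lower bound.* We keep the hypotheses and notation of Theorem 1. Call a triple of nodes $(x,y,z)$ *$t$-narrow* if
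$$\min\{h_t(x,y),h_t(y,z)\}\ge\theta\quad\text{and}\quad h_{2t}(x,z)<\frac{\min\{h_t(x,y),h_t(y,z)\}}{R}.$$

**Lemma 3.** *There is $t$ with $1\le t<\tau$ such that, for the stationary chain, $(X_0,X_t,X_{2t})$ is $t$-narrow with probability at least $1/(4\tau)$.*

*Proof.* Run the stationary chain for $t^*=2^Ju\ge\tau$ steps. Bisect $[0,t^*]$ repeatedly, down to intervals of length $u$. In all, $2^J-1<2\tau$ intervals are bisected. Each has the form $[i,i+2t]$ with $t<\tau$, and gives a triple $(X_i,X_{i+t},X_{i+2t})$.

Suppose none of these triples is narrow for its value of $t$. Positive entries of $P^u$ are at least $\Delta^{-u}$. So, almost surely, every interval of length $u$ satisfies
$$h_u(X_i,X_{i+u})\ge N\Delta^{-u-1}=\theta R^J.$$
Since $R\ge1$, induction on $j$ shows that the corresponding value on each dyadic interval of length $2^ju$ is at least $\theta R^{J-j}$. Hence $h_{t^*}(X_0,X_{t^*})\ge\theta\ge2$.

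This last event has probability at most $1/2$. Indeed, for any $x$, the set $A=\{y:h_{t^*}(x,y)\ge2\}$ satisfies
$$P^{t^*}(x,A)\le\pi(A)+\tfrac14\le\tfrac12P^{t^*}(x,A)+\tfrac14.$$
So some triple is narrow with probability at least $1/2$. A union bound and stationarity finish the proof. ∎

Fix this $t$. When $P^{2t}(x,z)>0$, the midpoint of a walk from $x$ to $z$ has distribution
$$\mu(y\mid x,z)\triangleq\frac{P^t(x,y)P^t(y,z)}{P^{2t}(x,z)}=\frac{\pi(y)h_t(x,y)h_t(y,z)}{h_{2t}(x,z)}. \tag{2}$$
We now find a coalition for which many nodes are likely midpoints between two of its members.

**Lemma 4.** *There are a coalition $C$ of size $k\ge\theta$ and a set $Y\subseteq V$ with $|Y|\ge N/(64\Delta\tau\ell^2)$ such that every $y\in Y$ has witnesses $x,z\in C$ satisfying*
$$h_t(x,y)\ge2,\qquad h_t(y,z)\ge2,\qquad \mu(y\mid x,z)\ge\rho\triangleq\frac{Rk}{2\Delta N}.$$

*Proof.* In a narrow triple, both values of $h_t$ lie in $[2,\Delta N]$. Rounding them down to powers of two gives at most $\ell^2$ pairs. So there are powers of two $a,b$ such that the set $W$ of narrow triples with
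$$a\le h_t(x,y)<2a,\qquad b\le h_t(y,z)<2b$$
has probability at least $1/(4\tau\ell^2)$. A triple has probability $\pi(x)\pi(y)\pi(z)h_t(x,y)h_t(y,z)$. Therefore
$$ab\sum_{(x,y,z)\in W}\pi(x)\pi(y)\pi(z)\ \ge\ \frac1{16\tau\ell^2}. \tag{3}$$

Draw $x_1,\dots,x_a,z_1,\dots,z_b$ independently from $\pi$. Let $Z_y$ count the pairs $(i,j)$ with $(x_i,y,z_j)\in W$. The left side of (3) equals $\sum_y\pi(y)\mathbb E Z_y$.

We have $Z_y\le Z'_yZ''_y$, where $Z'_y$ counts the $i$ with $h_t(x_i,y)\ge a$ and $Z''_y$ counts the $j$ with $h_t(y,z_j)\ge b$. By (1) and Markov's inequality, each $i$ is counted with probability at most $1/a$, and each $j$ with probability at most $1/b$. Thus, conditionally on any one pair $(x_i,z_j)$, the variables $Z'_y,Z''_y$ are independent and have means at most 2. Summing over pairs gives
$$\mathbb EZ_y^2\le\mathbb E[Z_yZ'_yZ''_y]\le4\,\mathbb EZ_y.$$
By Cauchy–Schwarz, $\Pr(Z_y>0)\ge\mathbb EZ_y/4$. Hence, for some outcome of the draws, the set $Y=\{y:Z_y>0\}$ has $\pi(Y)\ge1/(64\tau\ell^2)$. This gives the bound on $|Y|$.

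Let $C$ contain the drawn nodes and have size $k=\min\{N,2\max(a,b)\}$. Both $N$ and $2a$ are at least $\theta$, so $k\ge\theta$. Each $y\in Y$ has $x,z\in C$ with $(x,y,z)\in W$. By (2) and narrowness,
$$\mu(y\mid x,z)\ge\pi(y)R\max\{h_t(x,y),h_t(y,z)\}\ge\frac{R\max(a,b)}{\Delta N}\ge\rho.\qquad∎$$

*Proof (of Theorem 1).* Take $C$, $Y$ and $\rho$ from Lemma 4, and note that $\rho\le1$. Put $T=\tau(\ell+1)$. For all nodes $s,x$,
$$P^T(s,x)\ge\pi(x)-2^{-\ell-1}\ge\frac1{2\Delta N}. \tag{4}$$
We apply Lemma 2 with $\eta=1/(4(\Delta N)^3)$ and the events
$$\{O_0=c\},\qquad\{O_{T+1}=c\},\qquad\{O_T=c,\ O_{T+2t}=c'\}\qquad(c,c'\in C).$$
There are at most $2N^2$ of them, so $n$ is large enough. They involve only the first $T+2t+1\le3\tau\ell$ observations.

We claim that $|B(s,y)|\le9\tau\ell/\rho$ for all $s\in C$ and $y\in Y$. Because of the event $\{O_0=s\}$, every member of $B(s,y)$ has the form $(s,r)$.

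Suppose first that $y\in C$. Under $(s,r)$ with $r\ne y$, the event $\{O_{T+1}=y\}$ has probability at most $P^{T+1}(s,y)$. Under $(s,y)$ it has probability at least
$$P^{T+1}(s,y)+P^T(s,y)(1-P(y,y)).$$
Irreducibility gives $1-P(y,y)\ge1/\Delta$. By (4) the difference exceeds $\eta$, so $|B(s,y)|=1$.

Suppose now that $y\notin C$, and let $x,z$ be its witnesses. For the unstopped chain started at $s$, put
$$p=\Pr(X_T=x,\ X_{T+2t}=z)=P^T(s,x)P^{2t}(x,z)>0,$$
$$g(r)=\Pr\big(X_T=x,\ X_{T+2t}=z,\ r\in\{X_0,\dots,X_{T+2t}\}\big).$$
Such a path visits at most $3\tau\ell$ nodes, so
$$\sum_r g(r)\le3\tau\ell\,p. \tag{5}$$
Considering the paths with $X_{T+t}=y$, and using Lemma 4 and (4), we get
$$g(y)\ge P^T(s,x)P^t(x,y)P^t(y,z)\ge\max\{\rho p,\,2\eta\}.$$

For every $r\neq z$, including $r=y$, the event $\{O_T=x,\ O_{T+2t}=z\}$ has probability exactly $p-g(r)$ under $(s,r)$. So $(s,r)\in B(s,y)$ implies that $r=z$ or $g(r)\ge g(y)-\eta\ge\rho p/2$. By (5), there are at most $1+6\tau\ell/\rho\le9\tau\ell/\rho$ such $r$. This proves the claim.

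Lemma 2 now gives
$$L_\times\ge\frac12\cdot k\cdot\frac{N}{64\Delta\tau\ell^2}\cdot\frac{\rho}{9\tau\ell}=\frac{k^2R}{2304\,\Delta^2\tau^2\ell^3}.\qquad∎$$

*The construction.* A *register* is a string of $qd$ bits. Divide its positions into $d$ consecutive groups of size $q$. The *block* of group $j$ is the word that lists its positions upwards and then downwards:
$$\beta_j=\big((j-1)q+1,\ \dots,\ jq,\ jq,\ \dots,\ (j-1)q+1\big).$$
For $i\ge1$, let $\nu(i)$ be the largest $j\le d$ such that $2^{j-1}$ divides $i$. Define
$$w=\beta_{\nu(1)}\beta_{\nu(2)}\cdots\beta_{\nu(2^{d-1})}.$$
This word has length $M$ and contains every position. For example, $d=3$ gives $w=\beta_1\beta_2\beta_1\beta_3$. Since $\nu$ has period $2^{d-1}$, we have $www\cdots=\beta_{\nu(1)}\beta_{\nu(2)}\cdots$.

Let $\mathcal F$ be the family of sets $\{1,\dots,b\}\cup I$, where $0\le b\le qd$ and $I$ is a possibly empty interval of at most $q$ positions. Since $qd+1\le M$, there are at most $M^3$ pairs $(b,I)$.

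**Lemma 5.** *The set of letters in any contiguous subword of $www\cdots$ belongs to $\mathcal F$.*

*Proof.* If the subword lies within one block, its letters form an interval of one group. Otherwise it meets each block in a prefix or a suffix, possibly the whole block. Its letters in each group then form an initial segment of that group. If only one group occurs, we are done.

Otherwise let $j_1>j_2$ be the two largest groups that occur, and choose blocks numbered $i,i'$ in which they occur. These numbers are distinct multiples of $2^{j_2-1}$. For each $j<j_2$, block number $\min(i,i')+2^{j-1}$ equals $\beta_j$ and lies strictly between them. So the subword contains all of every group below $j_2$, initial segments of groups $j_2$ and $j_1$, and nothing else. ∎

Write $x\sim_S y$ if the registers $x,y$ agree outside $S$. The *pattern* of $x$ relative to a set $A$ of registers is $\{(a,S)\in A\times\mathcal F: x\sim_S a\}$.

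**Lemma 6.** *For nonempty $A$, there are at most $|A|M^32^q$ patterns relative to $A$.*

*Proof.* Given $x$, choose $a\in A$ and $S=\{1,\dots,b\}\cup I$ with $x\sim_Sa$ and with $b$ as small as possible. A choice exists, since $b=qd$ always works. Record $a$, $b$, $I$ and the bits of $x$ in $I$. There are at most $|A|M^32^q$ records, and the record determines all bits of $x$ beyond position $b$.

Now consider $a'\in A$ and $S'=\{1,\dots,b'\}\cup I'$. If $b'<b$, then $x\sim_{S'}a'$ fails by minimality. If $b'\ge b$, it depends only on bits beyond position $b$. So the record determines the pattern. ∎

Consider a *base* Markov chain, some of whose transitions are labelled by positions. Its *lift* has nodes $(\alpha,x)$, with $\alpha$ a base state and $x$ a register. The first component follows the base chain. On a transition labelled $i$, bit $i$ of the register is replaced by a fresh uniform bit. The product of a stationary distribution of the base with the uniform distribution is stationary for the lift. Moreover,
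$$P^t\big((\alpha,x),(\alpha',y)\big)=\sum_{S:\ x\sim_Sy}2^{-|S|}\,\omega_t(\alpha,\alpha',S), \tag{6}$$
where $\omega_t(\alpha,\alpha',S)$ is the probability that a $t$-step base walk from $\alpha$ ends at $\alpha'$ and meets exactly the labels in $S$.

*Proof (of Theorem 2).* Let $m=2^e$ be the power of two with $4M\le m<8M$. Then $m\ge16$, so $M+e\le m/2$.

The base chain makes repeated *tours* from a start state. A tour first follows a directed path of $M$ arcs labelled by $w$. It then passes through $e$ unlabelled stages, the last of which ends at the start state. Stage $j$, for $0\le j<e$, is crossed with equal probability by a single arc or by a directed path through $2^j$ additional states. A tour therefore lasts $M+e+G<3m/2$ steps, where the *delay* $G$ is uniform on $\{0,\dots,m-1\}$. The base has $M+e+m-1<12M$ states. Our network is its lift.

*Sparsity.* Every tour resamples all bits, and tours of two consecutive lengths are possible. Hence the lift is irreducible and aperiodic. Its positive transition probabilities are $1/2$ or $1$. The stationary weights of the base are proportional to $1/2$ on the additional states and to $1$ elsewhere. So the lift is 2-sparse.

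*Mixing.* Start two copies anywhere, and run each until it reaches the start state of the base. This takes fewer than $3m/2$ steps. Condition on these initial segments, and suppose the second copy arrives $\gamma\ge0$ steps after the first. Write $\gamma=\gamma_1+\gamma_2$, with integers $0\le\gamma_i\le3m/4$.

In the next two tours, give the first copy independent uniform delays $G_1,G_2$. Give the second copy the delays $(G_i-\gamma_i)\bmod m$, which are also independent and uniform. Use equal delays in later tours, and equal fresh bits in all corresponding tours.

With probability at least $1/16$, we have $G_i\ge\gamma_i$ for both $i$. The copies then finish their second tours simultaneously, before time $9m/2$, with equal registers. They agree from then on. Hence $\bar\delta(9m/2)\le15/16$, and
$$\delta(800M)\le\delta(99m)\le(15/16)^{22}<1/4.$$

*Overhead.* Fix a coalition $C$ of size $k$. By Lemma 5, only sets in $\mathcal F$ contribute to (6). Describe the receiver $r$ by its base state and the pattern of its register relative to the registers of $C$. By Lemma 6, there are at most $12M\cdot kM^32^q$ descriptions. By (6), the description determines $P^t(r,c)$, $P^t(c,r)$ and $P^t(r,r)$ for all $t$ and all $c\in C$.

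The sender has a shorter description. All walks from its base state $\alpha$ meet the labels in the same order. Their label sets thus form a chain $\mathcal F_\alpha\subseteq\mathcal F$ under inclusion, with at most $qd+1\le M$ members, the largest being the set of all positions. Applying $\sim_S$ to nodes through their registers, record:

- the state $\alpha$;
- the smallest $S\in\mathcal F_\alpha$ such that $s\sim_Sa$ for some $a\in C\cup\{r\}$;
- the name of one such $a$.

There are at most $12M\cdot M\cdot(k+1)$ records.

Let $S'\in\mathcal F_\alpha$ and $a'\in C\cup\{r\}$. If $S'\subsetneq S$, then $s\sim_{S'}a'$ fails. If $S'\supseteq S$, it holds exactly when $a\sim_{S'}a'$, which is decided by $C$ and the description of $r$. So (6) determines every $P^t(s,a')$. By Lemma 1,
$$K(C)\le144M^62^q\,k(k+1)\le288M^62^qk^2.\qquad∎$$

*The optimal overhead.* The two theorems agree in the leading constant of the exponent.

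**Corollary 1.** *Fix $\Delta\ge2$ and $\epsilon>0$. Let the integer $\tau=\tau(N)$ satisfy $\tau\ge(\log N)^{1+\epsilon}$ and $\log\tau=o(\sqrt{\log N})$. Let $\Lambda^*$ be the least overhead of a $\Delta$-sparse network that has at least $N$ nodes and mixes in $\tau$ steps. Then, as $N\to\infty$,*
$$\log\Lambda^*=(1+o(1))\,\frac{\log N}{\log(\tau/\log N)}.$$

*Proof.* Put $\lambda=\log(\tau/\log N)$. The hypotheses give $\lambda\ge\epsilon\log\log N$ and $\log\tau=o(\log N/\lambda)$.

For the lower bound, take an admissible network with $N'\ge N$ nodes. The support of a row of $P^\tau$ has at most $\Delta^\tau$ nodes and stationary mass at least $3/4$. Thus $N'\le\frac43\Delta^{\tau+1}$, and $\ell=O(\tau)$. Apply Theorem 1 with $\theta=2$ and $u=\lceil\log N/\log\log N\rceil$. Then $\Delta^{u+1}=N^{o(1)}$ and $J=\lambda+O(\log\log\log N)=(1+o(1))\lambda$. Consequently
$$\log\Lambda\ge(1-o(1))\log N/\lambda-O(\log\tau).$$

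For the upper bound, apply Theorem 2 with $d=\lfloor\lambda\rfloor-10$ and $q=\lceil\log N/d\rceil$. For large $N$ we have $d\ge2$ and $q\le\log N$, so $800M\le\tau$. The network has at least $N$ nodes, and
$$\log\Lambda\le q+O(\log\tau)=(1+o(1))\log N/\lambda.\qquad∎$$

*Remark 1.* The size of the coalition in Theorem 1 depends on the network, but it can be required to be large. For fixed $0<\kappa<1$, take $\theta=N^{1-\kappa}$ in the proof above. This yields a coalition of at least $N^{1-\kappa}$ nodes that gains at least $(\kappa-o(1))\log N/\lambda$ bits beyond the baseline.

## 5 Examples

*Complete graphs and trees.* Neither sparsity nor some restriction on the mixing time can be omitted from a superpolylogarithmic lower bound.

Suppose all entries of $P$ equal $1/N$. By Lemma 1, the class of $(s,r)$ is determined by which members of $C$, if any, the two nodes equal, and by whether $s=r$. For $|C|=k$ this gives $K(C)\le(k+1)^2+1$, so $\Lambda\le5$.

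Next take the complete binary tree of depth $D$, with a loop at the root to ensure aperiodicity. Mark all nodes on paths from the root to $C$. Up to automorphisms fixing $C$ pointwise, a node is determined by its depth and its lowest marked ancestor, possibly itself. This leaves at most $k(D+1)^2$ possibilities for $r$. Repeating the argument with $C\cup\{r\}$ leaves at most $(k+1)(D+1)^2$ for $s$. Thus $\Lambda\le2(D+1)^4=O(\log^4N)$.

*Expanders.* Fix $\Delta\ge2$ and $A\ge1$, and suppose a $\Delta$-sparse network on $N$ nodes mixes in $\tau=\lceil A\log N\rceil$ steps. Apply Theorem 1 with $\theta=2$ and $u=\lfloor\log N/(2\log\Delta)\rfloor$. Then $J$ is bounded and $R\ge(\sqrt N/(2\Delta))^{1/J}$. For large $N$ we obtain
$$\Lambda\ge N^{c},\qquad c=c(A,\Delta)>0. \tag{7}$$
So every sparse topology with logarithmic mixing time has polynomial overhead.

## 6 Undirected Networks and Sender Anonymity

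The networks of Theorem 2 are directed. We now consider undirected networks, as in the example of [3]. We also consider the weaker goal of hiding only the origin of a random walk, which matters when such walks are used to select relays [11].

*Definitions.* In the *sender system*, the secret is $s\in V$, the walk is never stopped, and the observations are as before. Let $K_1(C)$ be its number of classes. The *sender overhead* is $\Lambda_1\triangleq\max_{C\ne\emptyset}K_1(C)/|C|$. It is the least factor for which $P_{succ}\le\Lambda_1|C|/N$ always holds. Lemma 1, with $r$ omitted, and Lemma 2 apply with the same proofs.

*Results.* A directed network can hide senders almost perfectly while mixing in logarithmic time.

**Proposition 1.** *The directed de Bruijn network on $N=2^D$ nodes is 2-sparse, mixes in $D$ steps and has $\Lambda_1\le D+1$.*

*Proof.* The nodes are $D$-bit strings. A step deletes the first bit and appends a uniform one, so the distribution is uniform after $D$ steps. For $t\le D$, the entry $P^t(s,c)$ is $2^{-t}$ if the suffix of $s$ of length $D-t$ is a prefix of $c$, and is zero otherwise. For $c\in C$, all these entries are determined by the longest suffix of $s$ that is a prefix of a member of $C$. There are at most $D|C|+1$ such prefixes, and Lemma 1 applies. ∎

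By (7), the same network has polynomial overhead once the receiver is secret too. In a reversible network, the sender alone is already exposed.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose the network is reversible. Then, with the same coalition and the same number and length of traces, the sender system satisfies*
$$K_1(C)\ge L_\times\ge\frac{kR}{1024\,\Delta^4\tau\ell^2}.$$

*Proof.* Apply Lemma 2 to the events $\{O_t=c\}$, $c\in C$, with $t$ and $\eta$ as before. Let $y\in Y$ have witnesses $x,z$. Since $h_t$ is symmetric, both $P^t(y,x)$ and $P^t(y,z)$ are at least $2/(\Delta N)\ge2\eta$. So every $y'\in B(y)$ satisfies
$$h_t(x,y')\ge\tfrac12h_t(x,y),\qquad h_t(y',z)\ge\tfrac12h_t(y,z).$$
Also $\pi(y')\ge\pi(y)/\Delta^2$. By (2), $\mu(y'\mid x,z)\ge\rho/(4\Delta^2)$, and hence $|B(y)|\le4\Delta^2/\rho$. Lemma 2 gives $L_\times\ge|Y|\rho/(8\Delta^2)$, which implies the stated bound. ∎

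**Theorem 4.** *Let $q\ge1$ and $d\ge2$ be integers, and put $M=q2^d$. There is a 4-regular undirected network with at least $2^{qd}$ nodes that mixes in $O(M^2)$ steps and has $\Lambda_1\le2M^42^q$ and $\Lambda\le4M^{11}2^{3q}$.*

*Proof.* Label the edges of an undirected cycle of odd length $M+1$ by $w$, with its last letter repeated. The lift of simple random walk on this cycle is simple random walk on a connected, nonbipartite, 4-regular graph.

Simple random walk on the odd cycle mixes in $O(M^2)$ steps [10]. Its expected time to cross every edge is at most $(M+1)^2$, the expected time for simple random walk on the integers to reach distance $M+1$. So, after $O(M^2)$ steps, the base is within $1/8$ of uniform and has crossed every edge with probability at least $7/8$. Conditionally on any base trajectory that crosses every edge, the register is uniform. The lift is therefore within $1/4$ of uniform at that time.

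The edges crossed by a base walk form an arc or the whole cycle. By Lemma 5, only sets in $\mathcal F$ contribute to (6). The class of a sender is thus determined by its base state and its pattern relative to the registers of $C$. For $|C|=k$, Lemma 6 leaves at most $(M+1)kM^32^q\le2M^42^qk$ possibilities.

For a pair $(s,r)$, record this information for both nodes. Record also the pattern, relative to the zero register, of the bitwise sum modulo 2 of their registers. This has at most $M^32^q$ values and, with the base states, determines every $P^t(s,r)$. Lemma 1 gives $K(C)\le(2M^42^qk)^2M^32^q$. ∎

**Corollary 2.** *Fix $\Delta\ge4$ and $\epsilon>0$. Let $\tau\ge(\log N)^{2+\epsilon}$ and $\log\tau=o(\sqrt{\log N})$. Among reversible $\Delta$-sparse networks that have at least $N$ nodes and mix in $\tau$ steps, the least values of $\Lambda$ and of $\Lambda_1$ are both $N^{\Theta(1/\log\tau)}$. The same holds among undirected networks of maximum degree at most $\Delta$.*

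*Proof.* The lower bounds follow from Theorems 1 and 3, with the parameters used in Corollary 1. For the upper bounds, apply Theorem 4 with
$$d=\big\lfloor\tfrac12\log(\tau/\log^2N)\big\rfloor-c_0,\qquad q=\lceil\log N/d\rceil.$$
For a sufficiently large integer constant $c_0$ and large $N$, the network mixes in $\tau$ steps. Since $d=\Theta(\log\tau)$, both overheads have logarithm $O(\log N/\log\tau+\log\tau)=O(\log N/\log\tau)$. ∎

## 7 Conclusion and Further Work

We have determined how far the choice of a sparse topology can reduce leakage in the routing model of [3], for mixing times from $(\log N)^{1+\epsilon}$ to $2^{o(\sqrt{\log N})}$. In this range, polynomially many short traces already force the same leading term of the logarithm of the optimal overhead as unlimited observation.

Three questions remain open. For undirected networks, our bounds determine the exponent only within a constant factor. For mixing times well beyond $2^{\sqrt{\log N}}$, the factors polynomial in $\tau$ overwhelm Theorem 1, and we do not know where polylogarithmic overhead first becomes possible. Finally, the overhead is a worst case over coalition sizes, and a designer who knows the size of the coalition in advance may be able to do better.

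## References

1. Aho, A.V., Corasick, M.J.: Efficient string matching: an aid to bibliographic search. Commun. ACM 18(6), 333–340 (1975)
2. Bojja Venkatakrishnan, S., Fanti, G., Viswanath, P.: Dandelion: Redesigning the Bitcoin network for anonymity. Proc. ACM Meas. Anal. Comput. Syst. 1(1) (2017)
3. Boreale, M., Pampaloni, F., Paolini, M.: Asymptotic information leakage under one-try attacks. In: FOSSACS 2011. LNCS, vol. 6604, pp. 396–410. Springer (2011)
4. Borisov, N.: Anonymous Routing in Structured Peer-to-Peer Overlays. PhD thesis, University of California, Berkeley (2005)
5. Chatzikokolakis, K., Palamidessi, C., Panangaden, P.: Anonymity protocols as noisy channels. Inf. Comput. 206(2–4), 378–401 (2008)
6. Danezis, G.: Mix-networks with restricted routes. In: PET 2003. LNCS, vol. 2760. Springer (2003)
7. Guerraoui, R., Kermarrec, A.-M., Kucherenko, A., Pinot, R., Voitovych, S.: On the inherent anonymity of gossiping. In: DISC 2023. arXiv:2308.02477
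8. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)
9. Laakso, T.J.: Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. Geom. Funct. Anal. 10, 111–123 (2000)
10. Levin, D.A., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. American Mathematical Society (2017)
11. Mittal, P., Borisov, N.: ShadowWalker: Peer-to-peer anonymous communication using redundant structured topologies. In: ACM CCS 2009
12. Nagaraja, S.: Anonymity in the wild: Mixes on unstructured networks. In: PET 2007. arXiv:0706.0430
13. Smith, G.: On the foundations of quantitative information flow. In: FOSSACS 2009. LNCS, vol. 5504, pp. 288–302. Springer (2009)
14. Syverson, P., Tsudik, G., Reed, M., Landwehr, C.: Towards an analysis of onion routing security. In: Designing Privacy Enhancing Technologies. LNCS, vol. 2009. Springer (2001)
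15. Wright, M.K., Adler, M., Levine, B.N., Shields, C.: The predecessor attack: An analysis of a threat to anonymous communications systems. ACM Trans. Inf. Syst. Secur. 7(4), 489–522 (2004)
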